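# Convex versus sublinear functionals in non-differentiable multiobjective mixed symmetric duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Gao proved mixed symmetric duality theorems under $F$-convexity, with $F$ convex rather than sublinear in its last argument. We ask what this change gains. If no regularity is required of $F$, it gains nothing. If $F$ is jointly continuous, the gain is strict. A continuous convex $F$ exists exactly when a local linear error bound holds, or equivalently when there is a locally bounded invexity kernel. A continuous sublinear $F$ forces invexity with respect to a continuous map. Under continuous convex functionals, weak duality holds with a linear error on bounded sets of nearly feasible points. For $F$-convexity on the whole space without sign conditions, the two classes agree for quadratic data with polytopes and differ for cubic data. For quartic data they reproduce the difference between locally bounded and continuous solvability of an arbitrary finite system of linear inequalities with polynomial coefficients.

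**MS Classification:** 90C46; 90C29; 26B25.

**Keywords:** symmetric duality, generalized convexity, support function, error bound, continuous selection

## 1 Introduction

Symmetric duality goes back to Dorn [1] and Dantzig et al. [2]. Mond and Schechter [3] added support functions to the objectives, and Yang et al. [4] and Mishra et al. [5] studied mixed models with two blocks of variables. A common hypothesis in this subject is the $F$-convexity of Hanson and Mond [6]. It replaces the linear functional $c\mapsto\eta(x,u)^Tc$ of Hanson's invexity [7] by a sublinear functional $F(x,u;\cdot)$. Li and Gao [8] obtained mixed symmetric duality with $F(x,u;\cdot)$ only convex and nonnegative at the origin. Convex functionals also appear in Yuan et al. [9].

A larger class of functionals need not cover a larger class of programs. Craven and Glover [10] and Caprari [11] reduced sublinear notions to invexity, and Zălinescu [12] criticized generalizations that add nothing. Martin [13] and Martínez-Legaz [14] gave multiplier criteria for the existence of a common kernel $\eta$. These reductions and criteria work at one pair $(x,u)$ at a time. Smart [15] studied the continuity of kernels, and Nishioka [16] recently gave rules for constructing them explicitly. To our knowledge, convex and sublinear functionals have not been compared under a continuity requirement.

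In this paper, we make that comparison. The expected pointwise reduction holds (Theorem 3.1), but it cannot preserve continuity. We characterize the data that admit a continuous convex functional (Theorem 3.2) and relate continuous sublinear functionals to continuous kernels (Theorem 3.3). We then prove a stable form of weak duality (Theorem 3.4), and exhibit dual pairs that are covered by continuous convex functionals but by no continuous sublinear ones (Theorem 3.5). Section 4 treats polynomial data. There the gap between the two classes is shown to contain the gap between bounded and continuous solutions of linear equations studied by Fefferman and Kollár [17].

## 2 Preliminaries

Inequalities between vectors are componentwise, norms are Euclidean, and $e=(1,\dots,1)$. We write $a=a_+-a_-$ for the decomposition into positive and negative parts, and $s(x|C)=\max\{x^Tw:w\in C\}$.

A *system* $\Phi=(f_i,C_i)_{i=1}^l$ consists of twice continuously differentiable functions $f_i:\mathbf R^n\times\mathbf R^m\to\mathbf R$ and nonempty compact convex sets $C_i\subset\mathbf R^n$. We allow $m=0$. Its *members* at $v$ are the functions $\varphi=f_i(\cdot,v)+w^T(\cdot)$ with $w\in C_i$. We use two settings:

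* the *free setting*, in which $X=\mathbf R^n$ and $K=\{0\}$;
* the *orthant setting*, in which $X=K=\mathbf R^n_+$.

In both, $\omega=(x,u,v)$ ranges over $\Omega=X\times\mathbf R^n\times\mathbf R^m_+$.

**Definition 2.1** A function $F:\Omega\times\mathbf R^n\to\mathbf R$ is *admissible* for $\Phi$ if, for each $\omega\in\Omega$, the function $F(\omega;\cdot)$ is convex and

$$\varphi(x)-\varphi(u)\geqq F(\omega;\nabla\varphi(u))\quad\text{for all members }\varphi\text{ at }v,\tag{1}$$

$$F(\omega;c)+u^Tc\geqq0\quad\text{for all }c\in K.\tag{2}$$

In the free setting this is the $F$-convexity of [8], with one $F$ for all members. The orthant setting adds the sign condition of [8, Theorem 3.1] and restricts $x$ to the nonnegative vectors used there. We let $F$ depend on $v$, which is fixed in that theorem. None of our examples uses this dependence.

**Definition 2.2** A map $\eta:\Omega\to\mathbf R^n$ is a *kernel* of $\Phi$ if $F(\omega;c)=\eta(\omega)^Tc$ is admissible.

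For a kernel, (2) says that $\eta+u\in X$. The conditions on $\eta(\omega)$ are convex. Hence kernels defined near each point can be glued by a partition of unity, and this preserves continuity and local boundedness. In the free setting, $\eta=x-u+\zeta$ is a kernel if and only if

$$\nabla\varphi(u)^T\zeta\leqq R_\varphi:=\varphi(x)-\varphi(u)-\nabla\varphi(u)^T(x-u)\quad\text{for all members }\varphi.\tag{3}$$

**Definition 2.3** In either setting, $\mathcal A$ is the class of systems having an admissible $F$. The class $\mathcal C$ consists of those having an admissible $F$ that is continuous on $\Omega\times\mathbf R^n$. The class $\mathcal S$ consists of those having a continuous admissible $F$ that is sublinear in $c$.

Thus $\mathcal S\subset\mathcal C\subset\mathcal A$. Let $E(\omega)$ be the set of pairs

$$(a,\beta)=\sum_{i=1}^l\lambda_i\Big(\nabla_1f_i(u,v)+w_i,\ f_i(x,v)-f_i(u,v)+w_i^T(x-u)\Big)\tag{4}$$

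with $\lambda\geqq0$, $\lambda^Te=1$ and $w_i\in C_i$. It is the convex hull of the pairs $(\nabla\varphi(u),\varphi(x)-\varphi(u))$, and it is compact. For convex $F(\omega;\cdot)$, condition (1) means that $F(\omega;a)\leqq\beta$ on $E(\omega)$.

**Definition 2.4** The *modulus* $\kappa(\omega)$ is the least $L\geqq0$ such that

$$\beta+u^Ta\geqq-L\operatorname{dist}(a,K)\quad\text{for all }(a,\beta)\in E(\omega).\tag{5}$$

If there is no such $L$, we put $\kappa(\omega)=\infty$.

In the orthant setting, (5) is Wolfe's weak duality inequality for minimizing a weighted sum of members over $x\geqq0$, with the penalty $L\|a_-\|$ for dual infeasibility.

We use three classical results.

**Lemma 2.1** (minimax theorem [18]). Let $E\subset\mathbf R^n\times\mathbf R$ and $B\subset\mathbf R^n$ be nonempty, compact and convex. If $\min_{\xi\in B}\xi^Ta\leqq\beta$ for each $(a,\beta)\in E$, then some $\xi\in B$ satisfies $\xi^Ta\leqq\beta$ on all of $E$.

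**Lemma 2.2** (Hoffman [19]). For each matrix $A$ there is $M$ such that every solvable system $Ah\leqq g$ has a solution with $\|h\|\leqq M\|g_-\|$.

**Lemma 2.3** (Michael [20]). A lower semicontinuous set-valued map from a metric space to $\mathbf R^n$ with nonempty closed convex values has a continuous selection.

## 3 Mixed type symmetric duality with continuous functionals

We recall the pair of [8], indexing its blocks by $k=1,2$. Let $f_i^k$ be twice continuously differentiable on $\mathbf R^{n_k}\times\mathbf R^{m_k}$. Let $C_i^k\subset\mathbf R^{n_k}$ and $D_i^k\subset\mathbf R^{m_k}$ be nonempty, compact and convex. Put

$$a^k=\sum_{i=1}^l\lambda_i[\nabla_1f_i^k(u^k,v^k)+w_i^k],\qquad b^k=\sum_{i=1}^l\lambda_i[\nabla_2f_i^k(x^k,y^k)-z_i^k].$$

**Primal problem (MP):** Minimize $H=(H_1,\dots,H_l)$, where

$$H_i=\sum_{k=1}^2\big[f_i^k(x^k,y^k)+s(x^k|C_i^k)-(y^k)^Tz_i^k\big],$$

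subject to

$$b^k\leqq0,\quad (y^k)^Tb^k\geqq0,\tag{6}$$

$$x^k\geqq0,\quad z_i^k\in D_i^k,\quad\lambda>0,\quad\lambda^Te=1.\tag{7}$$

**Dual problem (MD):** Maximize $G=(G_1,\dots,G_l)$, where

$$G_i=\sum_{k=1}^2\big[f_i^k(u^k,v^k)-s(v^k|D_i^k)+(u^k)^Tw_i^k\big],$$

subject to

$$a^k\geqq0,\quad (u^k)^Ta^k\leqq0,\tag{8}$$

$$v^k\geqq0,\quad w_i^k\in C_i^k,\quad\lambda>0,\quad\lambda^Te=1.\tag{9}$$

The pair has *four systems*, always taken in the orthant setting. Two are $(f_i^k,C_i^k)_i$, evaluated at $\omega=(x^k,u^k,v^k)$, with moduli $\kappa_k$. The other two are $(-f_i^k,D_i^k)_i$ with the variables exchanged, evaluated at $\omega=(v^k,y^k,x^k)$, with moduli $\kappa_k'$. Admissibility for these systems is the hypothesis of [8, Theorem 3.1], including conditions (I)–(IV), imposed at every $\omega$.

The first theorem adapts the separation arguments of [10,13,14]. We need the estimates in its proof.

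**Theorem 3.1** (Pointwise reduction). In either setting, the following are equivalent: $\Phi\in\mathcal A$; $\kappa$ is finite everywhere; $\Phi$ has a kernel. The kernel can be chosen with $\|\eta(\omega)+u\|\leqq\kappa(\omega)$.

**Proof.** Let $F$ be admissible and fix $\omega$. Take a ball about the origin containing every $a$ with $(a,\beta)\in E(\omega)$, and let $M$ be a Lipschitz constant of $F(\omega;\cdot)$ on it. The projection $c$ of such an $a$ onto $K$ lies in the same ball. Therefore

$$\beta+u^Ta\geqq F(\omega;a)+u^Ta\geqq F(\omega;c)+u^Tc-(M+\|u\|)\|a-c\|.$$

By (2),

$$\kappa(\omega)\leqq M+\|u\|.\tag{10}$$

Now let $\kappa(\omega)$ be finite, and put $B=\{\xi\in X:\|\xi\|\leqq\kappa(\omega)\}$. In both settings,

$$\min_{\xi\in B}\xi^Ta=-\kappa(\omega)\operatorname{dist}(a,K).$$

By (5) and Lemma 2.1, some $\xi\in B$ satisfies $\xi^Ta\leqq\beta+u^Ta$ on $E(\omega)$. Then $\eta(\omega)=\xi-u$ defines a kernel. Finally, a kernel gives an admissible functional by definition. ∎

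**Theorem 3.2** (Continuous convex functionals). In either setting, the following are equivalent:

(a) $\Phi\in\mathcal C$;

(b) some admissible $F$ is bounded above on bounded subsets of $\Omega\times\mathbf R^n$;

(c) $\kappa$ is locally bounded;

(d) $\Phi$ has a locally bounded kernel;

(e) some admissible $F$ is locally Lipschitz on $\Omega\times\mathbf R^n$ and satisfies $F(\omega;0)=0$.

**Proof.** Since $\Omega$ is closed, (e)⇒(a)⇒(b) and (d)⇒(b) are immediate. Theorem 3.1 gives (c)⇒(d).

(b)⇒(c). Let $\omega$ range over a compact set. Choose $r>0$ bounding $\|a\|$ on all the sets $E(\omega)$, and $N$ such that $F(\omega;c)\leqq N$ for $\|c\|\leqq2r$. For these $c$, convexity and (2) give

$$F(\omega;c)\geqq2F(\omega;0)-F(\omega;-c)\geqq-N.$$

A convex function bounded in absolute value by $N$ on the ball of radius $2r$ is $2N/r$-Lipschitz on the concentric ball of radius $r$. Now (10) bounds $\kappa$ on the compact set.

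(c)⇒(e). Choose a locally Lipschitz function $L\geqq\kappa$ on $\Omega$, for instance a sufficiently large piecewise linear function of $\|\omega\|$. Let

$$E_0(\omega)=\{\theta(a,\beta):0\leqq\theta\leqq1,\ (a,\beta)\in E(\omega)\}.$$

This set is compact and convex, and (5) holds on it by homogeneity. Following McShane's extension formula [21], define

$$F(\omega;c)=\min_{(a,\beta)\in E_0(\omega)}\big\{\beta+u^T(a-c)+L(\omega)\|a-c\|\big\}.\tag{11}$$

The expression in braces is jointly convex in $(a,\beta,c)$, so $F(\omega;\cdot)$ is convex. By (4), the minimum is taken over parameters $(\theta,\lambda,w)$ in a fixed compact set. The expression is locally Lipschitz in $(\omega,c)$, uniformly in these parameters. Hence $F$ is locally Lipschitz.

For $(a,\beta)\in E_0(\omega)$, formula (11) gives $F(\omega;a)\leqq\beta$. This proves (1) and $F(\omega;0)\leqq0$. For $c\in K$ we have $\|a-c\|\geqq\operatorname{dist}(a,K)$, so (5) gives (2). In particular, $F(\omega;0)=0$. ∎

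**Theorem 3.3** (Continuous sublinear functionals). In either setting, if $\Phi\in\mathcal S$, then there is a continuous map $\eta:\Omega\to\mathbf R^n$ with

$$\eta(\omega)^Ta\leqq\beta\quad\text{for all }(a,\beta)\in E(\omega).\tag{12}$$

In the free setting, the following are equivalent:

(a) $\Phi\in\mathcal S$;

(b) $\Phi$ has a continuous kernel;

(c) some continuous admissible $F$ has $F(\omega;\cdot)$ differentiable at $0$ for every $\omega$;

(d) one continuous $F$ is admissible for all the systems $(\theta f_i,\theta C_i)_i$, $\theta>0$.

**Proof.** Suppose that $F$ is continuous, convex in $c$, and satisfies $F(\omega;\theta a)\leqq\theta\beta$ for all $\theta>0$ and $(a,\beta)\in E(\omega)$. Such an $F$ exists if $\Phi\in\mathcal S$, and also under (d). We average its gradients, as in the construction of the Steiner point. Let $\chi$ be a smooth probability density on $\mathbf R^n$ with compact support. Since $F(\omega;\cdot)$ is locally Lipschitz, we may put

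$$\eta(\omega)=\int\nabla_cF(\omega;c)\chi(c)\,dc=-\int F(\omega;c)\nabla\chi(c)\,dc.$$

The second expression is continuous in $\omega$. At each point $c$ of differentiability,

$$\nabla_cF(\omega;c)^T(\theta a-c)\leqq\theta\beta-F(\omega;c).$$

Divide by $\theta$, let $\theta\to\infty$, and integrate against $\chi$. This gives (12), and proves the first assertion together with (a)⇒(b) and (d)⇒(b).

Under (c), put $\eta(\omega)=\nabla_cF(\omega;0)$. Then $F(\omega;c)\geqq F(\omega;0)+\eta^Tc\geqq\eta^Tc$, so $\eta$ is a kernel. For each $c$, the function

$$\eta(\omega)^Tc=\inf_{\theta>0}\frac{F(\omega;\theta c)-F(\omega;0)}{\theta}$$

is upper semicontinuous in $\omega$. Replacing $c$ by $-c$ shows that it is continuous. Thus (c)⇒(b).

Finally, under (b) the functional $\eta(\omega)^Tc$ satisfies (a), (c) and (d). ∎

**Remark 3.1.** In the free setting, a continuous admissible functional for a system outside $\mathcal S$ must therefore have a corner at $c=0$ for some $\omega$. It must also fail for some positive multiple of the data. In the orthant setting, we assert (12) only as a necessary condition for membership of $\mathcal S$.

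**Theorem 3.4** (Stable weak duality). Suppose that the four systems of the pair belong to $\mathcal C$. For each bounded set of primal and dual points satisfying (7) and (9) with a common $\lambda$, there is a constant $L$ such that, on this set,

$$\lambda^T(H-G)\geqq\sum_{k=1}^2\Big[(y^k)^Tb^k-(u^k)^Ta^k-L\|a^k_-\|-L\|b^k_+\|\Big].\tag{13}$$

In particular, if each scalar inequality in (6) and (8) is violated by at most $\varepsilon$, then $\lambda^T(H-G)\geqq-L'\varepsilon$, with $L'$ independent of $\varepsilon$.

Conversely, suppose that the functions $f_i^1$ do not depend on $y^1$, that $f_i^2=0$, and that all the sets are $\{0\}$. Then (13) on all such bounded sets implies that the four systems belong to $\mathcal C$.

**Proof.** Fix a block and omit its superscript. Inequality (5) for its two systems reads

$$\sum_i\lambda_i[f_i(x,v)-f_i(u,v)+w_i^T(x-u)]\geqq-u^Ta-\kappa_k\|a_-\|,$$

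$$\sum_i\lambda_i[f_i(x,y)-f_i(x,v)+z_i^T(v-y)]\geqq y^Tb-\kappa_k'\|b_+\|.$$

Add these inequalities, use $w_i^Tx\leqq s(x|C_i)$ and $z_i^Tv\leqq s(v|D_i)$, and sum over the blocks. The moduli are bounded on bounded sets by Theorem 3.2. This proves (13), and the estimate in $\varepsilon$ follows.

In the converse case, three of the systems have constant members and admit the kernel $x-u$. For the remaining system, (13) is (5) for $\lambda>0$, and it extends to $\lambda\geqq0$ by continuity. Apply Theorem 3.2. ∎

The linear estimate in $\varepsilon$ can fail when the systems only belong to $\mathcal A$; see Remark 4.2. The next theorem shows that Theorem 3.4 covers pairs beyond the reach of continuous sublinear functionals.

**Theorem 3.5** (Strict gain). Let both blocks have $n_k=m_k=3$ and the same data, chosen in one of the following ways.

(a) $l=2$, all sets are $\{0\}$, and $f_i(x,y)=p_i(x)-p_i(y)$, where

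$$p_1(x)=x_1x_2,\qquad p_2(x)=x_1(x_2+x_3).$$

(b) $l=1$, $C=D=[-1,1]\times\{0\}\times\{0\}$, and $f(x,y)=P(x)-P(y)+x_1y_1$, where

$$P(x)=(x_2-x_3)^4+x_1^2(x_2-x_3)^2.$$

Then all four systems belong to $\mathcal C\setminus\mathcal S$.

**Proof.** (a) Up to additive constants, each system has the members $p_1,p_2$. Define

$$F(\omega;c)=-u^Tc+\max\Big\{u_1c_1,\ (u_2)_+c_2+(u_3)_+c_3-(u_1)_+\big[(u_2)_-+(u_3)_-\big]\Big\}.$$

This function is continuous, and convex in $c$. For $c\geqq0$, the first entry of the maximum is nonnegative if $u_1\geqq0$, and the second is nonnegative if $u_1<0$. Hence (2) holds.

Write either member as $p(u)=u_1(u_2+\theta u_3)$ with $\theta\in\{0,1\}$, and take $c=\nabla p(u)$. Then $u^Tc=2p(u)$. The first entry equals $p(u)$, and the second equals

$$p(u)+u_1\big[(u_2)_-+\theta(u_3)_-\big]-(u_1)_+\big[(u_2)_-+(u_3)_-\big]\leqq p(u).$$

Thus $F(\omega;\nabla p(u))=-p(u)\leqq p(x)-p(u)$ for $x\geqq0$. The systems belong to $\mathcal C$.

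Suppose that there is a continuous sublinear admissible functional. Denote it by $F_\tau$ at $x=v=0$, $u=(\tau,1,-1)$. Here $\nabla p_2(u)=(0,\tau,\tau)$ and $p_2(u)=0$, so

$$F_\tau(0,1,1)\leqq0\quad\text{for }\tau>0.$$

For $\tau=-\varepsilon<0$, condition (1) for $p_1$ gives $F_\tau(1,-\varepsilon,0)\leqq\varepsilon$. By (2) and sublinearity,

$$2\varepsilon\leqq F_\tau(1,0,\varepsilon)\leqq F_\tau(1,-\varepsilon,0)+\varepsilon F_\tau(0,1,1).$$

Therefore $F_\tau(0,1,1)\geqq1$ for $\tau<0$. This contradicts continuity at $\tau=0$.

(b) Up to a constant, each member of each system has the form $\varphi(x)=P(x)+\gamma x_1$ with $\gamma\in\mathbf R$. Put $t=u_2-u_3$ and

$$\alpha=2u_1t^2,\qquad\delta=4t^3+2u_1^2t,\qquad L=|t|+|x_1-u_1|.$$

Then $\nabla\varphi(u)=(\alpha+\gamma,\delta,-\delta)$, $|\alpha|\leqq|\delta|$ and $P(u)\leqq|t||\delta|$. Define

$$F(\omega;c)=(x_1-u_1)c_1+L\big(|c_2-\delta|-|\delta|\big)+(L+\|u\|)(c_2+c_3).$$

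This function is continuous, and convex in $c$. For every $x\in\mathbf R^3$,

$$F(\omega;\nabla\varphi(u))=(x_1-u_1)(\alpha+\gamma)-L|\delta|\leqq\gamma(x_1-u_1)-P(u)\leqq\varphi(x)-\varphi(u).$$

For $x,c\geqq0$, the inequality $|c_2-\delta|-|\delta|\geqq-c_2$ gives $F(\omega;c)+u^Tc\geqq x_1c_1\geqq0$. So the systems belong to $\mathcal C$.

If one of them belongs to $\mathcal S$, take a continuous $\eta$ satisfying (12). Let $x=(1,0,0)$, $v=0$ and $u=\varepsilon(s,t,0)$, with $\varepsilon>0$ and $s,t$ arbitrary. The members with $\gamma=\pm1$ give

$$\eta^T\nabla P(u)+|\eta_1-1+\varepsilon s|\leqq-P(u).$$

Let $\eta^0$ be the value of $\eta$ at $u=0$. Letting $\varepsilon\to0$ gives $\eta_1^0=1$. Dropping the absolute value term, dividing by $\varepsilon^3$ and letting $\varepsilon\to0$ gives

$$2st^2+(\eta_2^0-\eta_3^0)(4t^3+2s^2t)\leqq0\quad\text{for all }s,t.$$

The left side is a nonzero odd polynomial, which is a contradiction. ∎

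## 4 Special cases

In this section, the functions are polynomials and $m=0$. We work in the free setting, and transfer the separation results to the orthant setting at the end. The sets $C_i$ are $\{0\}$ unless specified. Coordinates of $u$ are unprimed, coordinates of $x$ are primed, and $\Delta t=t'-t$.

**Theorem 4.1** (Quadratic data). In the free setting, suppose that each $f_i$ has degree at most two and each $C_i$ is a polytope. If $\Phi\in\mathcal A$, then $\Phi\in\mathcal S$.

**Proof.** The kernel inequalities are affine in $w$. It therefore suffices to find a continuous kernel for the members $\varphi_1,\dots,\varphi_N$ given by the vertices of the polytopes. Let $Q_j$ be their Hessians, and write $\varphi_\lambda=\sum\lambda_j\varphi_j$ and $Q_\lambda=\sum\lambda_jQ_j$. A kernel exists by Theorem 3.1. Hence, for $\lambda\geqq0$, every stationary point of $\varphi_\lambda$ is a global minimizer.

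*Step 1.* Let $\Lambda$ be the convex cone of those $\lambda\geqq0$ for which $\varphi_\lambda$ is bounded below. For $\lambda\in\Lambda$, the matrix $Q_\lambda$ is positive semidefinite and $\varphi_\lambda$ is constant along $\ker Q_\lambda$. Choose $\lambda^0\in\Lambda$ with $Q_{\lambda^0}$ of maximal rank. Put $W=\ker Q_{\lambda^0}$, and let $\Pi$ be the orthogonal projection onto $W$.

For $\lambda\in\Lambda$ we have $\ker Q_{\lambda+\lambda^0}=W\cap\ker Q_\lambda$. Maximality gives $W\subset\ker Q_\lambda$. Thus $\Pi\nabla\varphi_\lambda\equiv0$ for all $\lambda\in\Lambda$.

*Step 2.* We claim that

$$\lambda\geqq0,\ \ \Pi\nabla\varphi_\lambda(u)=0\text{ for some }u\quad\Longrightarrow\quad\Pi\nabla\varphi_\lambda\equiv0\ \text{ and }\ Q_\lambda\succeq0.\tag{14}$$

Call $\theta>0$ exceptional if $\ker Q_{\lambda+\theta\lambda^0}$ contains a vector $k_\theta\notin W$. For exceptional $\theta,\theta'$, symmetry of the matrices gives

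$$(\theta-\theta')\,k_\theta^TQ_{\lambda^0}k_{\theta'}=0,$$

while $k_\theta^TQ_{\lambda^0}k_\theta>0$. The vectors $k_\theta$ are therefore linearly independent, so at most $n$ values are exceptional.

For any other $\theta>0$, the range of $Q_{\lambda+\theta\lambda^0}$ contains $W^\perp$, and $\nabla\varphi_{\lambda+\theta\lambda^0}(u)\in W^\perp$. Hence $\varphi_{\lambda+\theta\lambda^0}$ has a stationary point, and $\lambda+\theta\lambda^0\in\Lambda$. Apply Step 1 and let $\theta\to0$ to obtain (14).

*Step 3.* Let $J(u)$ be the matrix with rows $\nabla\varphi_j(u)^T$. Put

$$V=\operatorname{span}\{J(u)\zeta:u\in\mathbf R^n,\ \zeta\in W\},\qquad\Gamma=V+\mathbf R^N_+,\qquad q(d)=\big(\tfrac12d^TQ_jd\big)_{j=1}^N.$$

A vector $\lambda$ lies in $V^\perp$ exactly when $\Pi\nabla\varphi_\lambda\equiv0$. The polyhedral cone $\Gamma$ has dual cone $V^\perp\cap\mathbf R^N_+$. By (14), $q(d)\in\Gamma$ for every $d$.

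Let $\lambda_V$ be the projection of $\lambda$ onto $V$, so that $\Pi J(u)^T\lambda=\Pi J(u)^T\lambda_V$. For $\lambda\geqq0$, (14) shows that this vector vanishes only if $\lambda_V=0$. The cone $\{\lambda_V:\lambda\geqq0\}$ is finitely generated, hence closed. By compactness, for each compact $U\subset\mathbf R^n$ there is $M_1$ with

$$\|\lambda_V\|\leqq M_1\|\Pi J(u)^T\lambda\|\qquad(\lambda\geqq0,\ u\in U).$$

By Lemma 2.2, there is $M_2$ such that each $g\in\Gamma$ admits $h\in V$ with $h\leqq g$ and $\|h\|\leqq M_2\|g_-\|$. With $M=M_1M_2$, we obtain

$$\lambda^Tg\geqq\lambda_V^Th\geqq-M\|g_-\|\,\|\Pi J(u)^T\lambda\|.$$

Apply Lemma 2.1 to the pairs $(J(u)^T\lambda,\lambda^Tg)$, with $\lambda$ in the unit simplex, and to the ball of radius $M\|g_-\|$ in $W$. For each $u\in U$ and $g\in\Gamma$, it yields

$$\zeta\in W\quad\text{with}\quad J(u)\zeta\leqq g,\qquad\|\zeta\|\leqq M\|g_-\|.\tag{15}$$

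*Step 4.* The sets $Z(x,u)=\{\zeta\in W:J(u)\zeta\leqq q(x-u)\}$ are closed and convex, and nonempty by (15). Let $\zeta^0\in Z(x^0,u^0)$. The vector $g=q(x-u)-J(u)\zeta^0$ belongs to $\Gamma$, and $g_-\to0$ as $(x,u)\to(x^0,u^0)$. By (15), $\operatorname{dist}(\zeta^0,Z(x,u))\to0$.

Thus $Z$ is lower semicontinuous and has a continuous selection $\zeta$ by Lemma 2.3. By (3), $x-u+\zeta$ is a continuous kernel. ∎

**Example 4.1.** The polytope hypothesis cannot be dropped. Identify $\mathbf R^6$ with $\mathbf C^3$, with coordinates $(r,s_1,s_2)$. Take $f_1=|r|^2$ and $C_1=\{(0,w_1,w_2):|w_1|,|w_2|\leqq1\}$, so that the support term is $|s_1|+|s_2|$. Add the six members

$$\pm\operatorname{Re}(r^2+s_1+s_2),\qquad\pm\operatorname{Im}(r^2+s_1+s_2),\qquad-\operatorname{Im}s_1,\qquad\operatorname{Im}s_2.$$

Write $\zeta=(\zeta_r,\zeta_1,\zeta_2)$. If $\zeta_r=0$, or if $u=0$, then (3) becomes

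$$|\zeta_1|+|\zeta_2|\leqq|\Delta r|^2,\qquad\zeta_1+\zeta_2=(\Delta r)^2,\qquad\operatorname{Im}\zeta_1\geqq0\geqq\operatorname{Im}\zeta_2.$$

A locally bounded solution is $((\Delta r)^2,0)$ when $\operatorname{Im}[(\Delta r)^2]\geqq0$, and $(0,(\Delta r)^2)$ otherwise. By the equality case of the triangle inequality, it is the only solution when $\operatorname{Im}[(\Delta r)^2]\neq0$. So every kernel is discontinuous at $x=(1,0,0)$, $u=0$, and the system lies in $\mathcal C\setminus\mathcal S$.

**Theorem 4.2** (Cubic data). In the free setting, both inclusions $\mathcal S\subset\mathcal C\subset\mathcal A$ are strict for polynomials of degree at most three without support terms.

(a) The system $\{t^2,\ t+t^2s+s^3\}$ on $\mathbf R^2$ lies in $\mathcal A\setminus\mathcal C$.

(b) The following system on $\mathbf R^6$ lies in $\mathcal C\setminus\mathcal S$:

$$\varphi_1=t_1^2,\quad\varphi_2=t_2^2,\quad\varphi_3=t_1+t_2+t_1^2s_1+t_2^2s_2+t_1t_2s_3,\quad\varphi_4=-s_1-s_2-r^2.$$

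These systems, and the one in Theorem 4.3, are modelled on Broughton's polynomial $t+t^2s$, which has no critical point [22].

**Proof.** (a) If $t\neq0$, a suitable $\zeta$ in the $s$-direction solves (3). If $t=0$, a suitable $\zeta$ in the $t$-direction does. So the system lies in $\mathcal A$.

For $\mu>0$, take $\lambda=(1,\mu)/(1+\mu)$, $(s,t)=(0,-\mu/2)$ and $(s',t')=(-1,0)$. In the coordinates $(s,t)$, formula (4) gives

$$a=\frac{(\mu^3/4,\ 0)}{1+\mu},\qquad u^Ta=0,\qquad\beta=\frac{\mu^2/4-\mu}{1+\mu}.\tag{16}$$

Thus $\kappa\to\infty$ as $\mu\to0$, and Theorem 3.2 excludes $\mathcal C$.

(b) Put $q(t)=(t_1^2,t_2^2,t_1t_2)$. For $t\neq0$, the vectors $q(t)$ and $(1,1,0)$ are linearly independent. Near a pair $(x,u)$ with $t\neq0$, we can therefore solve (3) for $\varphi_3,\varphi_4$ with equality, using a continuous $\zeta$ that has only $s$-components. The inequalities for $\varphi_1,\varphi_2$ then hold by convexity.

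Consider next a pair with $t=0$. We have

$$R_{\varphi_3}=(q(t')-q(t))^Ts'-(Dq(t)\Delta t)^Ts,\qquad R_{\varphi_4}=-(\Delta r)^2.$$

On a bounded neighbourhood, $R_{\varphi_3}\geqq-M(\|t\|^2+\|\Delta t\|^2)$ for some $M>0$. Shrink the neighbourhood so that $8M\|t\|\leqq1$ and $\partial\varphi_3/\partial t_j\geqq1/2$ for $j=1,2$.

At each of its points, choose $j$ with $(\Delta t_j)^2\geqq\|\Delta t\|^2/2$, and put $\zeta_{t_j}=-2M\|\Delta t\|^2$. Set the other $t$-component and the $r$-component of $\zeta$ to zero. Write $t=\|t\|\hat t$ with $\|\hat t\|=1$, and let $\zeta_s$ be the shortest solution of

$$q(\hat t)^T\zeta_s=-M,\qquad\zeta_{s_1}+\zeta_{s_2}=(\Delta r)^2.$$

It is bounded, by linear independence and compactness of the unit circle. We obtain

$$2t_j\zeta_{t_j}\leqq(\Delta t_j)^2,\qquad\nabla\varphi_3^T\zeta\leqq-M(\|\Delta t\|^2+\|t\|^2),\qquad\nabla\varphi_4^T\zeta=-(\Delta r)^2.$$

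So (3) holds, and the system lies in $\mathcal C$.

Suppose that $\eta$ is a continuous kernel. Take $u=(t,0,0)$ and $x=(t,0,1)$ in the coordinates $(t,s,r)$, with $t_1,t_2<0$. The members $\varphi_1,\varphi_2$ give $\eta_{t_1},\eta_{t_2}\geqq0$. The other two then give

$$q(t)^T\eta_s\leqq0,\qquad\eta_{s_1}+\eta_{s_2}\geqq1.$$

Let $t\to0$ along rays. The value $\eta^0$ at $t=0$ satisfies $q(t)^T\eta_s^0\leqq0$ for all $t$ in the open negative quadrant, and hence in its closure. Thus $\eta^0_{s_1},\eta^0_{s_2}\leqq0$, contradicting $\eta^0_{s_1}+\eta^0_{s_2}\geqq1$. ∎

**Theorem 4.3** (Quartic data). Let $A(t)\sigma\leqq b(t)$ be any finite system of linear inequalities in $\sigma$ whose coefficients are polynomials in $t\in\mathbf R^\nu$. There is an explicit system $\Phi$ of polynomials of degree at most four, without support terms, such that in the free setting:

(a) $\Phi\in\mathcal A$;

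(b) $\Phi\in\mathcal C$ if and only if the inequalities have a locally bounded solution $\sigma(t)$ on $\mathbf R^\nu$;

(c) $\Phi\in\mathcal S$ if and only if they have a continuous solution on $\mathbf R^\nu$.

**Proof.** We may assume that $A$ is affine and $b$ is constant. To arrange this, add an unknown $\sigma_0$ with the equation $\sigma_0=1$. Add unknowns $\sigma_{j,\alpha}$ for the products $t^\alpha\sigma_j$ up to the required degree, with $\sigma_{j,0}=\sigma_j$ and the equations $\sigma_{j,\alpha+e_k}=t_k\sigma_{j,\alpha}$. Write each equation as two inequalities. The original inequalities have constant coefficients in the new unknowns. The solutions of the two systems correspond, and the correspondence preserves local boundedness and continuity.

Let there be $p$ unknowns, and let $A_i(t)$ be the rows of $A(t)$. Use the coordinates $(\tau,t,s,r,\rho)\in\mathbf R\times\mathbf R^\nu\times\mathbf R^p\times\mathbf R\times\mathbf R$. The members of $\Phi$ are

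$$\tau^2,\qquad\pm t_1,\dots,\pm t_\nu,\qquad\psi_i=\tau+\|t\|^2+\tau^2P_i,$$

where $P_i=A_i(t)s+b_ir^2+\tau\rho$. With $\delta=|\Delta\tau|$, conditions (3) become

$$2\tau\zeta_\tau\leqq\delta^2,\qquad\zeta_t=0,\qquad\nabla\psi_i(u)^T\zeta\leqq R_{\psi_i}\quad\text{for all }i.\tag{17}$$

Components of $\zeta$ that are not mentioned below are zero.

*Proof of (a).* If $\tau\neq0$, then $\zeta_\rho=\tau^{-3}\min_iR_{\psi_i}$ solves (17). If $\tau=0$, then $\partial\psi_i/\partial\tau=1$, and $\zeta_\tau=\min_iR_{\psi_i}$ solves it.

*Necessity in (b) and (c).* By Theorems 3.2 and 3.3, there is a locally bounded, respectively continuous, solution $\zeta$ of (17). Take $u=(\tau,t,0,0,0)$ and $x=(\tau,t,0,1,0)$ with $\tau<0$. Then (17) gives $\zeta_\tau\geqq0$, $\zeta_t=0$ and

$$\zeta_\tau+\tau^2A_i(t)\zeta_s+\tau^3\zeta_\rho\leqq\tau^2b_i.$$

Hence $A(t)\zeta_s+\tau\zeta_\rho e\leqq b$. For each $t$, let $\sigma(t)$ be a cluster point of $\zeta_s$ as $\tau\uparrow0$. This is a locally bounded solution. If $\zeta$ is continuous, then $\sigma(t)$ is the value of $\zeta_s$ at $\tau=0$, and is continuous.

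*Sufficiency in (b) and (c).* Given $\sigma$, we solve (17) near each pair $(x,u)$ with the same regularity as $\sigma$.

Near a pair with $\tau\neq0$, the solution in (a) is continuous. Near a pair with $\tau=0$ and $\tau'\neq0$, take $\zeta_\tau=-N$, where the constant $N>0$ satisfies $-N/2\leqq R_{\psi_i}$ locally. On a smaller neighbourhood, $\partial\psi_i/\partial\tau\geqq1/2$ and $2N|\tau|\leqq\delta^2$, so (17) holds.

It remains to treat a pair with $\tau=\tau'=0$. Writing $P_i=P_i(u)$ and $P_i'=P_i(x)$, direct expansion gives

$$R_{\psi_i}=\|\Delta t\|^2+\delta^2P_i'+2\tau\Delta\tau\,(P_i'-P_i)+\tau^2\Big[b_i(\Delta r)^2+(A_i(t')-A_i(t))\Delta s+\Delta\tau\Delta\rho\Big].$$

On a bounded neighbourhood, for some constant $M_0$,

$$\tau^2\big|(A_i(t')-A_i(t))\Delta s\big|\leqq M_0\tau^2\|\Delta t\|\leqq\|\Delta t\|^2+M_0^2\tau^4/4.$$

Put $h=|\tau|+\delta$. There is consequently $M>0$ such that

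$$R_{\psi_i}\geqq\tau^2b_i(\Delta r)^2-M\delta h-M|\tau|^3.\tag{18}$$

Shrink the neighbourhood so that $8Mh\leqq1$ and $\partial\psi_i/\partial\tau\geqq1/2$. With $N=M+8M^2$, define

$$\zeta_s=(\Delta r)^2\sigma(t),\qquad\zeta_\rho=N,\qquad\zeta_\tau=-\frac{\delta^2}{2h}-4N(\tau_+)^3.$$

Here $\delta^2/h$ is read as $0$ when $h=0$. This quotient is continuous because it lies between $0$ and $\delta$. Thus $\zeta$ is locally bounded, and is continuous if $\sigma$ is.

The first two conditions of (17) hold, since $\zeta_\tau\leqq0$ and $|\tau|\leqq h$. Moreover,

$$\nabla\psi_i(u)^T\zeta\leqq\tfrac12\zeta_\tau+\tau^2b_i(\Delta r)^2+N\tau^3=\tau^2b_i(\Delta r)^2-\frac{\delta^2}{4h}-N|\tau|^3.$$

In view of (18), it suffices to prove

$$M\delta h\leqq\frac{\delta^2}{4h}+8M^2|\tau|^3.$$

If $\delta\geqq|\tau|$, then $\delta^2/(4h)\geqq\delta/8\geqq M\delta h$. If $\delta<|\tau|$, then $h\leqq2|\tau|$, and the claim follows from $M\delta h\leqq\delta^2/(4h)+M^2h^3$.

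Gluing the local solutions and applying Theorems 3.2 and 3.3 completes the proof. ∎

**Remark 4.1.** Apply Theorem 4.3 to a polynomial equation $\sum_jg_j\sigma_j=g_0$. Then $\Phi\in\mathcal C$ exactly when $|g_0|$ is locally bounded by a multiple of $\sum_j|g_j|$. On the other hand, $\Phi\in\mathcal S$ exactly when $g_0$ is a linear combination of the $g_j$ with continuous coefficients. The latter problem, whose algebraic version is due to Brenner, is solved in [17] by an iterated refinement process. Thus recognizing $\mathcal S$ contains that problem already in degree four, whereas $\mathcal C$ is always described by the single estimate (5).

**Theorem 4.4** (Transfer to the orthant). For a system $\Phi$ on $\mathbf R^n$ with $m=0$, define $\hat\Phi$ on $\mathbf R^{2n}$ by

$$\hat f_i(\xi,\xi')=f_i(\xi-\xi'),\qquad\hat C_i=\{(w,-w):w\in C_i\}.$$

Then $\hat\Phi$ belongs to $\mathcal A$, $\mathcal C$ or $\mathcal S$ in the orthant setting if and only if $\Phi$ belongs to the same class in the free setting. In particular, Example 4.1 and Theorems 4.2 and 4.3 carry over to the orthant setting with the same degrees.

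**Proof.** Let $\eta$ be a kernel of $\Phi$. Given $\hat x,\hat u\in\mathbf R^{2n}$, evaluate $\eta$ at the differences of their two halves, and put

$$\hat\eta=(\eta_++\|\hat u\|e,\ \eta_-+\|\hat u\|e).$$

The halves of $\hat\eta$ differ by $\eta$, and $\hat\eta+\hat u\geqq0$. So $\hat\eta$ is a kernel of $\hat\Phi$, locally bounded or continuous whenever $\eta$ is. Theorems 3.1–3.3 give one direction.

Conversely, if $\hat F$ is admissible for $\hat\Phi$, then

$$F(x,u;c)=\hat F\big((x_+,x_-),(u_+,u_-);(c,-c)\big)$$

is admissible for $\Phi$. It inherits continuity and sublinearity from $\hat F$. ∎

**Remark 4.2.** Transfer the system of Theorem 4.2(a) in this way and use it as $(f_i^1)_i$, independent of $y^1$. Let $f_i^2=0$ and let all the sets be $\{0\}$. The four systems belong to $\mathcal A$, so the hypotheses of [8, Theorem 3.1] hold. Split the points used in (16) into positive and negative parts. They stay bounded as $\mu\to0$, satisfy (6), (7) and (9), and violate (8) by at most $\varepsilon=\mu^3/4$. Nevertheless,

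$$\lambda^T(H-G)=\frac{\mu^2/4-\mu}{1+\mu}\sim-(4\varepsilon)^{1/3}.$$

Hence $\mathcal C$ cannot be replaced by $\mathcal A$ in Theorem 3.4.
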